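# Robust Potential-Based Network Design with Controllable Elements on Cycles: An Exact Adversarial Algorithm for Almost All Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the adjustable robust design of potential-based networks with controllable elements and uncertain loads. Rolsing and Thürauf solve this problem exactly by finitely many single-level problems if the controllable elements are linear and none lies on a cycle. We give an adversarial algorithm for arbitrary graphs and for elements with nonconvex Lipschitz operating constraints and costs. It solves only single-level problems, and every answer it returns is exact. It terminates unless a scalar safety margin lies in a countable set or the construction costs lie in a finite union of hyperplanes. For gas, water, and DC networks with randomly perturbed margin and costs, we also prove polynomial bounds that hold with high probability and depend on the magnitude of the data and the noise level. The adversarial problems have polynomial size if a parameter called the control width is bounded, which covers both the previous setting and bounded treewidth. The number of iterations is polynomial if the uncertainty set has fixed dimension. Finally, for general potential functions, no algorithm of this kind can terminate correctly on all data, and the size bound does not extend to planar networks unless the polynomial hierarchy collapses.

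*2020 Mathematics Subject Classification.* 90C17, 90C35, 90C11, 90C60.

*Key words and phrases.* Robust optimization, Potential-based flows, Network design, Treewidth, Smoothed analysis.

## 1. Introduction

Gas, hydrogen, and water networks are built long before their loads are known. Once a load is observed, the operator can react by adjusting compressors, pumps, and control valves. Adjustable robust network design models this sequence of decisions. It asks for a network that can transport every load of a given uncertainty set at the least sum of construction cost and worst-case operating cost.

In this paper, we study this problem for potential-based flows without restricting where the controllable elements are placed. The placement matters. An element on a bridge only shifts the potentials on one side of it, whereas an element on a cycle also redistributes the flow. In the second case, the operator faces a nonconvex mixed-integer problem that cannot be replaced by its Karush–Kuhn–Tucker (KKT) conditions.

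We first review the work on potential-based networks. For passive networks, Thürauf, Grübel, and Schmidt [20] give an exact adversarial algorithm. The closest work to ours is by Rolsing and Thürauf [19], who extend this algorithm to linear controllable elements using a reformulation of Plein et al. [17]. Their main result [19, Theorem 6] states that the algorithm is finite and exact if no controllable element lies on a cycle. The same assumption appears in [1, 17], and its relaxation is posed as an open problem in [19, Section 6]. The termination proof in [19] bounds the number of iterations by the number of designs, which is exponential in general.

We next turn to general methods. Adversarial algorithms go back to Blankenship and Falk [6]. Nonconvex recourse can be treated by semi-infinite programming with existence constraints [8]; see [22] for a recent application. These methods work with continuous constraint functions, require Slater-type points, and stop at a prescribed tolerance. For a single known load, discretized dynamic programs and linear programs are available for networks of small treewidth [4, 7, 9].

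Our algorithm combines several known ideas. We embed a dynamic program into the adversarial problem through linear inequalities, as in [12, 13]. We obtain upper bounds by tightening constraints, as in [14], and count iterations by a packing argument, as in [16]. We pass from approximate values to an exactly optimal design by the isolation technique of [2, 15]. Our contributions are the following.

First, we construct a single-level adversarial problem that encloses the worst-case operating cost of any design on any graph (Theorem 7). Its size is exponential only in a parameter that we call the control width. This width is at most two in the setting of [19]. It is also bounded if the treewidth is bounded, however many controllable elements lie on cycles.

Second, we prove our main result, Theorem 10. It extends the finite exact solution of [19] to all graphs and to nonlinear elements, for all data outside an explicit null set. Suppose further that the potential functions and their inverses are Hölder continuous, and that the safety margin and the construction costs are randomly perturbed. Then, with high probability, an inverse polynomial accuracy identifies the exact optimum among the exponentially many designs. The adversarial problems then have polynomial size for bounded control width, and polynomially many iterations suffice for uncertainty sets of fixed dimension. These bounds are polynomial in the network size, the magnitude of the data, and the inverse noise level and failure probability.

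Third, we show that restrictions of this kind are necessary. For general potential functions, termination on all data is impossible as soon as one compressor lies on cycles (Theorem 12). Unless the polynomial hierarchy collapses, the size bound needs both the perturbation and a restriction on the graph (Theorem 13).

Section 2 states the model. Section 3 develops and analyzes the algorithm. Section 4 contains the lower bounds, and Section 5 concludes.

## 2. Problem Statement

We describe the network model in Section 2.1 and the design problem in Section 2.2.

### 2.1. Potential-Based Networks with General Controllable Elements

Let $G=(V,A)$ be a directed multigraph without loops and let $n:=|V|+|A|$. Every arc is either passive or active, i.e., controllable. A passive arc $a$ has a continuous, strictly increasing, and odd potential function $\Phi_a$. An active arc has a sign $\sigma_a$, which is $-1$ for a compressor or pump and $+1$ for a control valve.

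A design is a vector $x$ in a nonempty set $X\subseteq\{0,1\}^{A_{\rm ca}}$, where $A_{\rm ca}\subseteq A$ is the set of candidate arcs. Deleting the candidates with $x_a=0$ gives the graph $G(x)=(V,A(x))$. A *state* of $G(x)$ consists of flows $q\in\mathbb R^{A(x)}$ and potentials $\pi\in\mathbb R^V$ with

$$\pi_u-\pi_v=\Phi_a(q_a)\quad\text{for passive } a=(u,v)\in A(x),\tag{1a}$$

$$\Delta_a:=\sigma_a(\pi_u-\pi_v)\ge0\quad\text{for active } a=(u,v)\in A(x).\tag{1b}$$

The *load* of the state is the vector $d\in\mathbb R^V$ of net inflows at the nodes. An active arc *runs* if $\Delta_a>0$. We say that $(q,\pi)$ has *margin* $t\in\mathbb R$ if

$$\pi_u^-+t\le\pi_u\le\pi_u^+-t\quad\text{for } u\in V,\tag{2a}$$

$$q_a^-+t\le q_a\le q_a^+-t\quad\text{for } a\in A(x),\tag{2b}$$

$$q_a>m_a+t,\quad \Gamma_a(q_a,\pi_u,\pi_v)\ge t\quad\text{for running } a=(u,v).\tag{2c}$$

The *cost* of $(q,\pi)$ is the sum of $W_a(q_a,\pi_u,\pi_v)$ over the running arcs. Here, $\Gamma_a$ and $W_a\ge0$ are arbitrary Lipschitz functions on $\mathbb R^3$. They can describe nonconvex characteristic diagrams, fuel consumption, and fixed charges for running an element. The model of [19] is the case $t=0$ with *linear elements*, i.e.,

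$$\Gamma_a=\Delta_a^+-\Delta_a,\qquad W_a=w_a|\pi_u-\pi_v|.\tag{3}$$

### 2.2. Adjustable Robust Network Design

Let $U\subset\mathbb R^V$ be a nonempty compact set of loads and let $c\ge 0$ be the vector of construction costs. We write $\psi_t(x,d)$ for the infimum of the costs of all states of $G(x)$ with load $d$ and margin $t$, with $\inf\emptyset=\infty$. Moreover, let

$$\psi_t(x):=\sup_{d\in U}\psi_t(x,d),\qquad F_t(x):=c^\top x+\psi_t(x).$$

These functions are nondecreasing in $t$. For a prescribed safety margin $\theta\in[-1,1]$, the design problem reads

$$\operatorname{OPT}(\theta):=\min_{x\in X}F_\theta(x).\tag{4}$$

A design is robust feasible if $F_\theta(x)<\infty$. Problem (4) is infeasible if $\operatorname{OPT}(\theta)=\infty$.

We measure the magnitude of the data by an integer $R\ge3$ such that

- all $|\pi_u^\pm|$ and $|q_a^\pm|$ are at most $R-2$,
- $U\subseteq[-R,R]^V$ and $c\in[0,R]^{A_{\rm ca}}$,
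- $\Gamma_a$ and $W_a$ are $R$-Lipschitz in the maximum norm, and $W_a\le R^2$ on $[-R,R]^3$.

For $t\ge-2$, a state with margin $t$ has all entries in $[-R,R]$. Thus, every finite value $\psi_t(x)$ is at most $nR^2$. We may also redefine $\Phi_a$ outside $[-R,R]$, and we continue it there with slope one. Then $\Phi_a$ and $\Phi_a^{-1}$ are uniformly continuous on $\mathbb R$. Hence, there is a *modulus* $\lambda$ with $0<\lambda(\eta)\le\eta$ for $\eta\in(0,1]$ such that, for all passive arcs,

$$|y-y'|\le\lambda(\eta)\ \Longrightarrow\ |\Phi_a(y)-\Phi_a(y')|\le\eta\ \text{ and }\ |\Phi_a^{-1}(y)-\Phi_a^{-1}(y')|\le\eta.\tag{5}$$

We regard $\lambda$ as part of the input. The instance is *$\gamma$-regular* if $\lambda(\eta)=(\eta/R)^\gamma$ for a constant $\gamma\ge1$.

Gas, water, and DC networks have $\Phi_a(q)=\Lambda_a\operatorname{sgn}(q)|q|^r$ with $1\le r\le2$. They are $3$-regular once $R$ is so large that $\Lambda_a\in[1/R,R]$. Indeed, $\Phi_a$ is then $2R^2$-Lipschitz and grows by at least $\eta^2/(8R)$ on every interval of length $\eta\le1$.

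As in [19, 20], we assume access to a global solver for single-level mixed-integer nonlinear problems (MINLPs). The *size* of an MINLP is its number of variables and constraints, not counting the descriptions of $U$ and $X$.

## 3. Adversarial Approach

The algorithm of [19] relies on the following condition, which makes the flows a function of the load.

**Assumption 1.** *For all $x\in X$, every active arc of $G(x)$ is a bridge.*

We do not impose this assumption, which leaves us with three questions.

i. How can a state be repaired if it transports a slightly wrong load?

ii. How can the operator's nonconvex reaction be represented in a small single-level problem?

iii. When do approximate values determine an exactly optimal design?

### 3.1. Stability of States

We start with an immediate consequence of the Lipschitz bounds.

**Lemma 1.** *Suppose that flows and potentials are changed by at most $\eta$ each and that no arc starts to run. Then each condition in (2) that held for $t$ holds for $t-R\eta$, and the cost of each active arc grows by at most $R\eta$.*

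We call a load *balanced for $x$* if it sums to zero on every connected component of $G(x)$. For $\varepsilon\in(0,1]$, let

$$\rho(\varepsilon):=\lambda\big(\varepsilon/(2n^2R)\big).$$

The next lemma answers Question i.

**Lemma 2.** *Let $(q,\pi)$ be a state of $G(x)$ with load $d'$, and let $d$ be balanced for $x$. Then there is a state $(\tilde q,\tilde\pi)$ with load $d$, the same values $\Delta_a$, and $\|\tilde q-q\|_\infty\le\|d-d'\|_1$. If $(q,\pi)$ has margin $t$ and $\|d-d'\|_1\le\rho(\varepsilon)$, then the new state can be chosen to have margin $t-\varepsilon/2$ and to cost at most $\varepsilon/2$ more.*

We also need passive subnetworks with prescribed boundary potentials. We write $V(P)$ for the set of end nodes of an arc set $P$.

**Lemma 3.** *Let $P$ be a set of passive arcs and let $V'\subseteq V(P)$ meet every component of $(V(P),P)$. For prescribed potentials on $V'$ and net inflows on $V(P)\setminus V'$, Equations (1a) have exactly one solution on $P$. If the prescribed potentials change by at most $h$, then all potentials change by at most $h$.*

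Both lemmas follow from the classical energy and comparison arguments for potential-based flows; see [5, 21]. We prove them in Appendix A.

### 3.2. Control Width

Consider a component of $G(x)$ with at least one arc and choose a root node $v_0$ in it. The *boundary* $\partial B$ of a set $B$ of its arcs consists of the nodes of $V(B)$ that equal $v_0$ or are incident to an arc of $A(x)\setminus B$. Every nonempty $B$ has a nonempty boundary.

**Definition 4.** A *decomposition* of the component is a rooted tree of nonempty arc sets, called *parts*. The top part contains all arcs of the component, and every part $B$ has one of the following types.

- An *active part* consists of one active arc and has no children.
- A *join* is the disjoint union of its two children.
- A *passive part* is the disjoint union of a nonempty set $P$ of passive arcs and of its children $B_1,\dots,B_s$, $s\ge0$. Each $\partial B_j$ consists of a single node $u_j\in V(P)$.

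The *width* of the decomposition is $\max_B|\partial B|$. The *control width* of $G(x)$ is the least $k\ge1$ such that every component with an arc has a decomposition of width at most $k$.

A decomposition has at most $2n$ parts, since every part other than a join owns an arc and there are fewer joins than leaves. The graph formed by $P$ in a passive part is arbitrary.

**Proposition 5.** *The control width of $G(x)$ is*

*(a) at most $2s+1$ if every block of $G(x)$ contains at most $s$ active arcs,*

*(b) at most $2$ under Assumption 1,*

*(c) at most the treewidth of $G$ plus $2$.*

*Proof.* Root the block structure at $v_0$. For a block $C$, let $u_C$ be its node closest to $v_0$, and let $B_C$ contain the arcs of $C$ and of all blocks below it. Then $\partial B_C=\{u_C\}$.

If the set $P$ of passive arcs of $C$ is nonempty, form a passive part from $P$ and the sets $B_{C'}$ of those child blocks that are attached to $V(P)$. Then add the active arcs of $C$ and the remaining sets $B_{C'}$ by successive joins. Every boundary that occurs contains only $u_C$ and end nodes of active arcs of $C$. Finally, join the sets $B_C$ with $u_C=v_0$. This proves (a). It also proves (b), because $u_C$ is an end node of $C$ if $C$ is a bridge.

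For (c), take a rooted binary tree decomposition of minimum width in which each arc is assigned to its own leaf. The nonempty sets of arcs assigned below a tree node form a decomposition. The boundary of each such set consists of nodes of the corresponding bag and possibly $v_0$. □

From now on, we fix one decomposition for each component of each design.

### 3.3. A Single-Level Adversarial Problem

We now address Question ii. Fix a design $x$, a margin $t\ge-2$, and an accuracy $\varepsilon\in(0,1]$. We use the tolerance and mesh size

$$\tau:=\frac{\rho(\varepsilon)}{8n^2},\qquad h:=\Big\lceil\frac{2}{\lambda(\tau/(4n))}\Big\rceil^{-1}.\tag{6}$$

Note that $h\le\tau/(8n)$ and $n^2R\tau\le\varepsilon/2$.

A *label* $(p,f)$ of a part $B$ assigns to every $u\in\partial B$ a potential $p_u\in h\mathbb Z\cap[-R,R]$ and a number $f_u\in h\mathbb Z\cap[-nR,nR]$. The latter estimates the net inflow at $u$ through the arcs of $B$. Given a load $d$, we extend $f$ by $f_u:=d_u$ on $V(B)\setminus\partial B$ and by $f_u:=0$ outside $V(B)$.

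We define quantities in $[0,\infty]$ from the leaves upward. Each quantity has finitely many *options*, and each option has a value and a list of *tests*. The quantity is the least value of an option that passes all its tests, or $\infty$ if there is none. The quantity $z(B,p,f)$ of a labeled part is defined as follows.

*Active part $B=\{a\}$ with $a=(u,v)$.* The options are the triples $(q_a,\pi_u,\pi_v)\in(h\mathbb Z\cap[-R,R])^3$ that agree with $p$ on $\partial B$ and satisfy (1b) and (2) for $a$, $u$, and $v$. The value is the cost of $a$. The tests are $|f_u+q_a|<\tau$ and $|f_v-q_a|<\tau$.

*Join $B=B'\cup B''$.* The options are the pairs of labels $(p',f')$ and $(p'',f'')$ of the children such that any two of $p,p',p''$ agree wherever both are defined. The value is $z(B',p',f')+z(B'',p'',f'')$. The tests are $|f_u-f'_u-f''_u|<\tau$ for $u\in\partial B'\cup\partial B''$.

*Passive part $B=P\cup B_1\cup\dots\cup B_s$.* Let $D_j$ be the sum of $d$ over $V(B_j)\setminus\{u_j\}$. For a flow $q$ on $P$, let $g_u(q)$ be its net inflow at $u$ minus $\sum_{j:u_j=u}D_j$. Let $(q^{B,p},\pi^{B,p})$ solve

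$$\text{(1a) on }P,\qquad \pi=p\ \text{ on }\partial B,\qquad g_u(q)=d_u\ \text{ for }u\in V(P)\setminus\partial B.\tag{7}$$

This system has a unique solution by Lemma 3. Indeed, $\partial B\cap V(B_j)\subseteq\{u_j\}$ implies $\partial B\subseteq V(P)$. Moreover, a component of $P$ that misses $\partial B$ would, together with its attached children, form an arc set with empty boundary.

For each $j$, we introduce an auxiliary quantity $z_j(B,p)$. Its options are the labels $(p',f')$ of $B_j$, with value $z(B_j,p',f')$ and tests

$$|p'_{u_j}-\pi^{B,p}_{u_j}|<\tau,\qquad|f'_{u_j}+D_j|<\tau.$$

The quantity $z(B,p,f)$ has a single option with value $\sum_jz_j(B,p)$. Its tests require $|f_u-g_u(q^{B,p})|<\tau$ for $u\in\partial B$, and that $(q^{B,p},\pi^{B,p})$ satisfies (2a) and (2b) strictly.

*Whole network.* The quantity of a component is the minimum of $z(B,p,f)$ over the labels of its top part. For an isolated node, it is $0$ if (2a) can be satisfied and $\infty$ otherwise. We denote the sum over all components by $z_*(d)$.

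**Lemma 6.** *If $d$ is balanced for $x$, then*

$$\psi_{t-\varepsilon}(x,d)-\varepsilon\ \le\ z_*(d)\ \le\ \psi_{t+\varepsilon}(x,d)+\varepsilon.\tag{8}$$

*Proof.* We first prove the upper bound. Let $(q,\pi)$ be a state with load $d$ and margin $t+\varepsilon$. Label every part by rounding its boundary potentials and net inflows down to $h\mathbb Z$. Each extended entry $f_u$ then differs from the true net inflow through the part by less than $h$. Since $3h\le\tau$, the tests of all joins are passed.

In an active part, round $(q_a,\pi_u,\pi_v)$ down. Rounding preserves weak inequalities and equalities between potentials. Hence, (1b) still holds and the arc does not start to run. By Lemma 1, the rounded triple is an option whose cost has grown by at most $Rh$. It passes its tests because $2h\le\tau$.

In a passive part, the net inflow at $u_j$ through $B_j$ equals $-D_j$. Thus, $(q,\pi)$ solves (7) for the unrounded boundary potentials. By Lemma 3, $\pi^{B,p}$ differs from $\pi$ by at most $h$. By (5) and (6), $q^{B,p}$ differs from $q$ by at most $\tau/(4n)$. Consequently, (2a) and (2b) hold strictly for $t$, and the absolute values in the other tests are at most $2h+\tau/4<\tau$. Altogether, $z_*(d)$ exceeds the cost of the state by at most $nRh\le\varepsilon$.

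We now prove the lower bound, for which we may assume $z_*(d)<\infty$. Choose minimizing options from the top down. This assigns a label to every part and a flow $q_a$ to every arc.

To obtain potentials, we define a shift for every part. A top part has shift $0$, and the children of a join inherit its shift. A child $B_j$ with label $(p',f')$ of a passive part $B$ receives the shift of $B$ plus $\pi^{B,p}_{u_j}-p'_{u_j}$. All shifts are at most $n\tau$ in absolute value. We add the shift of each part to all potentials used in its label and its option.

Two children of a part share only nodes that lie in both their boundaries, and a child $B_j$ shares only $u_j$ with $P$. By induction, all shifted values assigned to one node therefore coincide. Isolated nodes receive any potential satisfying (2a). Since shifts preserve potential differences, we obtain a state $(q,\pi)$. By Lemma 1, it has margin $t-\varepsilon/2$ and cost at most $z_*(d)+n^2R\tau\le z_*(d)+\varepsilon/2$.

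It remains to compare the load $d'$ of this state with $d$. Let $N(B)$ be the number of parts in the subtree of $B$. We claim that, for all $u\in V(B)$, the entry $f_u$ differs from the net inflow at $u$ through $B$ by at most $(2N(B)-1)\tau$.

For an active part, this follows from the tests. For a node in the interior of a child, it is inherited from that child. For the other nodes of a join, the error is at most $\tau+(2N(B')-1)\tau+(2N(B'')-1)\tau$. For the other nodes of a passive part, it is at most $\tau+\sum_j2N(B_j)\tau$. This proves the claim.

Applying the claim to the top parts gives $|d_u-d'_u|\le4n\tau$ for every node that is not a root. Both loads are balanced for $x$, so $\|d-d'\|_1\le8n^2\tau=\rho(\varepsilon)$. Lemma 2 yields a state with load $d$, margin $t-\varepsilon$, and cost at most $z_*(d)+\varepsilon$. □

The load enters the recursion only through the tests, so the adversary can evaluate the recursion by itself. Index the quantities by $i$. An option $o$ of quantity $i$ has a value $\kappa_o+\sum_{j\in J_o}z_j$ with a constant $\kappa_o\ge0$. After splitting absolute values, its tests read $\ell_e<0$ for $e\in E_o$, where $\ell_e$ is affine in $d$ and in the variables of the systems (7). Using $K:=nR^2+1$, we obtain the MINLP

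$$
\begin{aligned}
\max\quad & z_*\\
\text{s.t.}\quad & d\in U,\\
& (q^{B,p},\pi^{B,p})\text{ satisfies (7)} &&\text{for all passive parts }B\text{ and grid vectors }p,\\
& 0\le z_i\le K &&\text{for all }i,\\
& z_i\le\kappa_o+\sum_{j\in J_o}z_j+K\sum_{e\in E_o}b_e &&\text{for all }i\text{ and all options }o\text{ of }i,\\
& b_e\ell_e\ge0,\quad b_e\in\{0,1\} &&\text{for all tests }e.
\end{aligned}\tag{9}
$$

We denote its optimal value by $Z_{t,\varepsilon}(x)$ and read the value $K$ as $\infty$.

**Theorem 7.** *Suppose that all loads in $U$ are balanced for $x$. Then Problem (9) has an optimal solution, the load of every optimal solution maximizes $z_*(d)$ over $U$, and*

$$\psi_{t-\varepsilon}(x)-\varepsilon\ \le\ Z_{t,\varepsilon}(x)=\max_{d\in U}z_*(d)\ \le\ \psi_{t+\varepsilon}(x)+\varepsilon.$$

*For decompositions of width at most $k$, the problem has size $(nR/h)^{O(k)}$. For $\gamma$-regular instances, this is $(nR/\varepsilon)^{O(\gamma^2k)}$.*

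*Proof.* Fix $d\in U$. The systems (7) determine all $\ell_e$. The choice $b_e=1$ is feasible exactly if test $e$ fails, and it makes the corresponding option inequality redundant. By induction, the componentwise largest feasible vector $z$ consists of the quantities of the recursion truncated at $K$.

A finite quantity is a sum of costs of distinct active arcs and is therefore less than $K$. Hence, (9) maximizes $z_*(d)$ over $U$. The maximum is attained because $z_*$ takes finitely many values, and the inequalities follow from Lemma 6.

A part has at most $(3nR/h)^{2k}$ labels. An option is specified by at most three labels or by a label and a triple, and it has $O(n)$ tests. Together with (6), this gives the size bounds. □

### 3.4. Algorithm

As in [19, 20], we detect unbalanced loads by solving

$$\max_{d\in U}\ \sum_C\Big|\sum_{u\in C}d_u\Big|,\tag{10}$$

where $C$ ranges over the components of $G(x)$. For $X'\subseteq X$ and a finite set $S\subseteq U$, the master problem is

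$$
\begin{aligned}
\min\quad & c^\top x+\omega\\
\text{s.t.}\quad & x\in X',\ \omega\ge0,\text{ and for all }d\in S\text{ and all active }a=(u,v)\in A(x):\\
& (q^d,\pi^d)\text{ is a state of }G(x)\text{ with load }d\text{ satisfying (2a), (2b) for }t=\theta,\\
& s^d_a\in\{0,1\},\qquad s^d_a=0\Rightarrow\Delta_a^d=0,\\
& s_a^d=1\Rightarrow q^d_a\ge m_a+\theta\ \text{ and }\ \Gamma_a(q_a^d,\pi_u^d,\pi_v^d)\ge\theta,\\
& \omega\ge\textstyle\sum_a s_a^d\,W_a(q_a^d,\pi_u^d,\pi_v^d).
\end{aligned}\tag{11}
$$

All flows and potentials are bounded. Thus, the implications and the dependence on $x$ can be modeled by big-$M$ constraints, and the minimum is attained if the problem is feasible. As in [19], the strict threshold in (2c) is relaxed. Therefore, the optimal value $L$ and an optimal design $x$ have the following properties.

- **(M1)** It holds that $L\le F_\theta(x')$ for all $x'\in X'$.
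- **(M2)** For every $d\in S$, some state of $G(x)$ with load $d$ has cost at most $L-c^\top x$ and has every margin $t<\theta$.

> **Procedure** $\operatorname{Search}(X',\varepsilon)$
>
> 1. Set $S\leftarrow\emptyset$.
> 2. Solve (11) to obtain $(x,L)$. If it is infeasible, **return** $L=\infty$.
> 3. Solve (10). If its value is positive, add the maximizer to $S$ and go to Line 2.
> 4. Solve (9) for $t=\theta-2\varepsilon$. If $c^\top x+Z_{\theta-2\varepsilon,\varepsilon}(x)>L+2\varepsilon$, add the maximizing load to $S$ and go to Line 2.
> 5. **Return** $(x,L)$.

> **Algorithm 1:** Adversarial approach for Problem (4).
>
> For $\varepsilon=\frac14,\frac18,\frac1{16},\dots$, carry out the following *stage*.
>
> 1. Set $(x,L)\leftarrow\operatorname{Search}(X,\varepsilon)$. If $L=\infty$, **return** "infeasible".
> 2. Solve (9) for $t=\theta+\varepsilon$ and set $\bar L\leftarrow c^\top x+Z_{\theta+\varepsilon,\varepsilon}(x)+\varepsilon$.
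> 3. Set $(x',L')\leftarrow\operatorname{Search}(X\setminus\{x\},\varepsilon)$.
> 4. If $\bar L<\infty$ and $\bar L\le L'$, **return** $x$.

Excluding $x$ in Line 3 takes one no-good cut. In the next lemma, $\nu$ denotes the dimension of the affine hull of $U$.

**Lemma 8.** *The procedure $\operatorname{Search}(X',\varepsilon)$ solves at most*

$$1+\min\Big\{|X|,\ n+\big(1+4nR/\rho(\varepsilon)\big)^\nu\Big\}$$

*master problems. Its output satisfies (M1). If $L<\infty$, then all loads in $U$ are balanced for $x$, and $F_{\theta-3\varepsilon}(x)\le L+3\varepsilon$.*

*Proof.* The claims on the output follow from the stopping tests and Theorem 7. To count the iterations, suppose that Line 4 is reached and that $d\in U$ satisfies $\|d-d'\|_1\le\rho(\varepsilon)$ for some $d'\in S$. Property (M2) for $t=\theta-\varepsilon/2$ and Lemma 2 give $\psi_{\theta-\varepsilon}(x,d)\le L-c^\top x+\varepsilon/2$. By Lemma 6,

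$$c^\top x+z_*(d)\le L+2\varepsilon.\tag{12}$$

Hence, the loads added in Line 4 have pairwise distances larger than $\rho(\varepsilon)$. Since $U$ has $\ell_1$-diameter at most $2nR$, comparing volumes in its affine hull bounds their number by $(1+4nR/\rho(\varepsilon))^\nu$. A load added in Line 3 lies outside the linear span of $S$, because all loads in $S$ are balanced for the current design. This happens at most $n$ times.

For the other bound, note that a design rejected in Line 3 never reappears. If a design rejected in Line 4 reappears, then a maximizer of its function $z_*$ already belongs to $S$, and the procedure stops by (12). □

We now turn to Question iii. If $\operatorname{OPT}(t)<\infty$, let $\operatorname{gap}(t)$ be the difference between the values of $F_t$ at the second-best and the best design. It is $\infty$ if only one design has a finite value. We abbreviate $\theta_-:=\theta-3\varepsilon$ and $\theta_+:=\theta+2\varepsilon$.

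**Lemma 9.** *A stage with accuracy $\varepsilon$ returns an answer if $\operatorname{OPT}(\theta_-)=\infty$, or if $\operatorname{OPT}(\theta_+)<\infty$ and*

$$\operatorname{gap}(\theta_-)>\operatorname{OPT}(\theta_+)-\operatorname{OPT}(\theta_-)+5\varepsilon.\tag{13}$$

*Proof.* In the first case, Lemma 8 forces $L=\infty$. In the second case, let $x^*$ minimize $F_{\theta_-}$. By (13),

$$F_{\theta_+}(y)\ge F_{\theta_-}(y)>\operatorname{OPT}(\theta_+)+5\varepsilon\quad\text{for all }y\in X\setminus\{x^*\}.\tag{14}$$

In particular, $F_{\theta_+}(x^*)=\operatorname{OPT}(\theta_+)$. The first search returns a design with $F_{\theta_-}(x)\le L+3\varepsilon\le\operatorname{OPT}(\theta_+)+3\varepsilon$, so $x=x^*$. Theorem 7 then gives $\bar L\le\operatorname{OPT}(\theta_+)+2\varepsilon<\infty$. If $L'$ is finite, Lemma 8 and (14) give $L'\ge F_{\theta_-}(x')-3\varepsilon>\bar L$. □

We can now prove the main result.

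**Theorem 10.** *Consider Problem (4) on an arbitrary graph, without Assumption 1.*

*(a) If Algorithm 1 terminates, it returns a globally optimal design or correctly reports infeasibility.*

*(b) There is a countable set $\Theta\subset[-1,1]$, independent of $c$, with the following property. For $\theta\notin\Theta$, the algorithm terminates if Problem (4) is infeasible or has a unique optimal design. For each such $\theta$, this holds for all $c$ outside finitely many hyperplanes.*

*(c) Let the instance be $\gamma$-regular. Let $\theta\in[-1,1]$ and $c_a\in[0,R]$, $a\in A_{\rm ca}$, be independent random variables with densities bounded by $\varphi\ge1$. For $\delta\in(0,1)$, set $M:=nR\varphi/\delta$. With probability at least $1-\delta$, all of the following hold.*

- *The algorithm terminates after $O(\log M)$ stages.*
- *Every adversarial problem has size $M^{O(k)}$ if the decompositions have width at most $k$.*
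- *The number of solved MINLPs is at most $\min\{O(|X|\log M),\,M^{O(\nu+1)}\}$, and every master problem has size $M^{O(\nu+1)}$.*

*The hidden constants depend only on $\gamma$.*

*Proof.* (a) If $L=\infty$, then (4) is infeasible by (M1). If a design $x$ is returned, Theorem 7 gives $F_\theta(x)\le\bar L<\infty$. By (M1), we also have $\bar L\le L'\le F_\theta(y)$ for all $y\ne x$.

(b) Let $\Theta$ contain the points of $[-1,1]$ at which one of the finitely many monotone functions $t\mapsto\min\{\psi_t(x),K\}$ is discontinuous. This set is countable. Let $\theta\notin\Theta$. Since finite values of $\psi_t(x)$ are at most $K-1$, each function $t\mapsto\psi_t(x)$ is either infinite near $\theta$, or finite near $\theta$ and continuous at $\theta$.

If (4) is infeasible, then $\operatorname{OPT}(\theta_-)=\infty$ for small $\varepsilon$. If the optimal design is unique, then the left-hand side of (13) tends to $\operatorname{gap}(\theta)>0$ as $\varepsilon\to0$, while the right-hand side tends to zero. In both cases, Lemmas 8 and 9 give termination. Finally, two distinct designs $x,y$ with finite values can tie only if $c^\top(x-y)=\psi_\theta(y)-\psi_\theta(x)$.

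(c) Fix $\varepsilon\le1/25$ and let $\beta:=\sqrt\varepsilon$, so that $5\varepsilon\le\beta$. We bound the probabilities of two events.

Let $H(t):=\min\{\operatorname{OPT}(t),2nR^2\}$. The first event is $H(\theta_+)-H(\theta_-)\ge\beta$. For fixed $c$, the function $H$ is nondecreasing with values in $[0,2nR^2]$. Hence,

$$\mathbb E\big[H(\theta_+)-H(\theta_-)\mid c\big]\le\varphi\int_{-1}^1\big(H(t+2\varepsilon)-H(t-3\varepsilon)\big)\,dt\le10\varphi nR^2\varepsilon.$$

By Markov's inequality, the first event has probability at most $10\varphi nR^2\beta$.

The second event is that $\operatorname{OPT}(\theta_-)<\infty$ and $\operatorname{gap}(\theta_-)\le2\beta$. For a candidate arc $a$, let

$$\alpha_a^0:=\min_{x\in X:\,x_a=0}F_{\theta_-}(x),\qquad\alpha_a^1:=\min_{x\in X:\,x_a=1}F_{\theta_-}(x)-c_a.$$

Neither number depends on $c_a$. If the second event occurs, the best and the second-best design differ in some arc $a$. For this arc, both numbers are finite and $|\alpha_a^0-\alpha_a^1-c_a|\le2\beta$. By independence and a union bound, the second event has probability at most $4\varphi n\beta$.

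Suppose that neither event occurs and that $\operatorname{OPT}(\theta_-)<\infty$. Then $H(\theta_+)<nR+nR^2+\beta<2nR^2$, so $\operatorname{OPT}(\theta_+)$ is finite. Moreover, the right-hand side of (13) is less than $2\beta<\operatorname{gap}(\theta_-)$. Thus, the hypothesis of Lemma 9 holds with probability at least $1-14\varphi nR^2\sqrt\varepsilon$.

We apply this to the largest power of two $\varepsilon\le(14RM)^{-2}$. With probability at least $1-\delta$, every stage that is carried out has $\varepsilon\ge(20RM)^{-2}$. All bounds now follow from Theorem 7 and Lemma 8, since a master problem has size $O(n(|S|+1))$. □

**Remark 11 (Comparison with [19]).** Theorem 10 covers all graphs and nonlinear elements, and it bounds the number of iterations independently of $|X|$. Its conclusion is weaker than that of [19, Theorem 6] in two respects. The optimal value is only enclosed in $[L,\bar L]$, and termination is not guaranteed on the exceptional data. In part (c), the design is optimal for the perturbed instance.

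In the setting of [19], one can run the two algorithms alternately and retain both guarantees. Outside this setting, exceptional data still admit a finite approximate solution. By Lemma 8, if $\operatorname{OPT}(3\varepsilon)<\infty$, one search with $\theta=3\varepsilon$ returns a design that is robust feasible for margin $0$ and satisfies $F_0(x)\le\operatorname{OPT}(3\varepsilon)+3\varepsilon$.

## 4. Limits of Single-Level Approaches

We now examine the restrictions in Theorem 10. All instances in this section have a single design, linear elements (3), and zero cost. Thus, only robust feasibility has to be decided.

### 4.1. Exceptional Data Cannot Be Avoided

Let $\mathcal K$ be the space of nonempty compact subsets of $[1/2,1]$ with the Hausdorff metric. We use a theorem of Hurewicz, which states that

$$\{T\in\mathcal K: T\subset\mathbb Q\}\ \text{ is not a Borel set};\tag{15}$$

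see [10, Sections 27 and 33].

Consider a fixed network with the uncertainty sets $U_T=\{y\hat d:y\in T\}$, $T\in\mathcal K$, for a fixed load $\hat d$. A *query* is a problem

$$\sup_\xi\ \{f(\xi,p):(\xi,p)\in C,\ \xi_1,\dots,\xi_j\in T\},$$

where $\xi$ is a finite-dimensional variable, $p$ is a parameter vector, $C$ is closed, and $f$ is continuous. This includes all MINLPs with continuous constraint functions and finitely many constraints $d\in U_T$, even with unbounded integer variables. The answer consists of the optimal value and, if it is attained, some optimal solution.

A *single-level algorithm* accesses $T$ only through queries from a countable stock of triples $(C,f,j)$. Its next query, its parameters, its decision to stop, and its output are Borel functions of the previous answers. It must work whichever optimal solutions are reported. Algorithm 1 and the algorithms of [19, 20] are of this type.

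**Theorem 12.** *There is a network with six nodes, treewidth two, one compressor, and bi-Lipschitz potential functions on which no single-level algorithm decides robust feasibility for $\theta=0$ in finitely many steps for all sets $U_T$.*

*Proof.* Enumerate the rationals in $[1/2,1]$ as $r_0,r_1,\dots$. Define $g$ on $[0,1]$ by $g(0)=0$, $g(2^{-j})=r_j2^{-j}$, and linear interpolation. This function is $2$-Lipschitz. Let $\zeta(z)$ be the distance from $z$ to $\{0\}\cup\{2^{-j}:j\ge0\}$.

The nodes are $s,u_1,u_2,u_3,v,w$. There is a compressor $(w,s)$ with threshold $6$ and $\Delta^+=50$. The passive arcs are as follows.

| Arc | Potential function | Range |
|---|---|---|
| $(s,u_i)$, $i=1,2,3$ | $q$ | $\mathbb R$ |
| $(u_1,v)$ | $5q+(q-2)^2$ | $[1,4]$ |
| $(v,w)$ | $5q-(q-2)^2$ | $[1,4]$ |
| $(u_2,w)$ | $10q+4g(q-2)$ | $[2,3]$ |
| $(u_3,w)$ | $10q+4g(q-2)+\zeta(q-2)$ | $[2,3]$ |

On their ranges, the last four functions are positive and have difference quotients in $[1,19]$. Hence, they extend to odd, increasing, bi-Lipschitz functions on $\mathbb R$. We impose $\pi_{u_i}=0$ and $\pi_s\in[2,3]$. All other bounds are $\pm50$. The load $y\hat d$ injects $y$ at each of $u_1$ and $w$ and withdraws $2y$ at $v$.

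Consider a state with this load and margin $0$, and write $\pi_s=\alpha=2+z$. Each arc $(s,u_i)$ carries the flow $\alpha$. The arcs $(u_1,v)$ and $(v,w)$ therefore carry $\alpha+y$ and $\alpha-y$, and the compressor carries $3\alpha$. Computing $-\pi_w$ along the three paths gives

$$-\pi_w=10\alpha+4zy=10\alpha+4g(z)=10\alpha+4g(z)+\zeta(z).$$

Since $\pi_w<\pi_s$, the compressor runs. This requires $3\alpha>6$, i.e., $z>0$. Together with $\zeta(z)=0$, we obtain $z=2^{-j}$ for some $j$, and then $y=g(z)/z=r_j$. Conversely, for $y=r_j$, the choice $z=2^{-j}$ gives a state with margin $0$. Hence, the network is robust feasible for $U_T$ if and only if $T\subset\mathbb Q$.

We next show that queries can be answered by Borel functions of $(T,p)$. For a compact box $Q$, consider the triples $(T,p,r)$ for which some feasible $\xi\in Q$ has $f(\xi,p)\ge r$. By compactness, they form a closed set. Thus, the optimal value is a Borel function, and it is a Borel condition that $Q$ contains an optimal solution. If the optimum is attained, select the first closed unit cube in a fixed enumeration of the integer grid that contains an optimal solution. Then select its first dyadic subcube that contains one, and so on. The limit point is optimal and is a Borel function of $(T,p)$.

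With these answers, the sets $T$ on which a single-level algorithm stops after exactly $i$ queries and reports feasibility form a Borel set. If the algorithm were always finite and correct, the union of these sets over $i$ would contradict (15). □

The proof uses the strict activation threshold of [17, 19] and potential functions that are admissible in [19] but not semialgebraic. For semialgebraic data, quantifier elimination decides robust feasibility, and the remaining obstacle is the size of the problems.

### 4.2. Polynomial Size Needs Perturbation and a Restriction on the Graph

In the following theorem, the potential functions are linear and $U$ is a linear image of $\{0,1\}^r$. All single-level problems of Section 3 can then be written as mixed-integer linear problems (MILPs).

**Theorem 13.** *For such instances with rational data, the following problems are $\Pi_2^p$-hard.*

*(a) Deciding robust feasibility for $\theta=0$ on networks with control width at most $3$ and $R=3$.*

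*(b) Distinguishing $\psi_1(x)=0$ from $\psi_{-1}(x)=\infty$ on planar $3$-regular networks with $R$ polynomial in $n$.*

*Proof.* We call a passive arc with $\Phi_a(q)=q$ a unit pipe.

(a) For positive integers $\alpha_1,\dots,\alpha_r,\beta_1,\dots,\beta_s$ and an integer $\kappa$, it is $\Pi_2^p$-complete to decide whether every $y\in\{0,1\}^r$ admits some $z\in\{0,1\}^s$ with $\alpha^\top y+\beta^\top z=\kappa$; see [3].

We form a chain of $r+s$ links, separated by unit pipes that carry no flow. Link $i\le r$ is a unit pipe with withdrawal $\alpha_iy_i$ at its first node and the same injection at its second node. It raises the potential by $\alpha_iy_i$. Link $r+j$ is a unit pipe in parallel with a compressor that has $\Delta^+=\beta_j$ and threshold $\beta_j-1/(2s)$. The compressor flow equals $\Delta$, so the link can raise the potential by exactly the amounts in $\{0\}\cup(\beta_j-1/(2s),\beta_j]$.

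We fix the first potential of the chain to $0$, restrict the last one to $[\kappa-1/2,\kappa]$, and make all other bounds redundant. The total increase equals $\alpha^\top y+\beta^\top z-e$, where $z$ indicates the running compressors and $0\le e<1/2$. The value $e=0$ is attainable for every $z$. Thus, the load for $y$ can be transported exactly if a suitable $z$ exists. Dividing all loads, bounds, and thresholds by a common factor gives $R=3$, and Proposition 5(a) bounds the width.

(b) We reduce from the $\Pi^p_2$-complete problem $\forall\exists$-3SAT. Lichtenstein's construction [11] adds innermost existential variables and produces an equivalent formula whose variable–clause graph has a plane drawing with the variables on a line and each clause, with its edges, on one side of the line.

Replace each variable by a run of consecutive bits. The first bit is the variable itself, the others are existential, and neighboring bits of a run must sum to one. Attach each clause edge to its own bit of the correct parity, keeping the order of the edges. We obtain bits $b_1,\dots,b_N$ and noncrossing constraints

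$$l_I\le\sum_{i\in I}b_i\le u_I,\qquad1\le|I|\le3,\tag{16}$$

with integers $0\le l_I\le u_I\le|I|$.

Place nodes $g_0,\dots,g_N$ on the line. For bit $i$, add a node $o_i^+$ above and a node $o_i^-$ below the line, and join both to $g_{i-1}$ and $g_i$ by unit pipes. For an existential bit, add a compressor $(o_i^-,o_i^+)$ with threshold $58$ and $\Delta^+=61$, and call its setting $\Delta_i$. For a universal bit with value $y_i$, inject $\Delta_i:=60y_i$ at $o_i^+$ and withdraw it at $o_i^-$.

For each constraint, add a node $v_I$ and join it to the nodes $o_i^\pm$, $i\in I$, on its side of the line. Below, $\pm$ denotes this side. If there are $E$ such connecting pipes in total, give each the potential function $248EN\,q$. The network is planar. We impose

$$\pi_{g_0}\in[-1,1],\qquad\pm\pi_{v_I}\in\Big[\frac{30\,l_I}{|I|}-2,\ \frac{30\,u_I}{|I|}+2\Big],$$

and all other bounds are $\pm100$. We may take $R=248EN$.

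Fix $\Delta\in[0,62]^N$ in accordance with $y$. Define an *ideal* state by the potentials $0$ at all $g_i$, $\pm\Delta_i/2$ at $o_i^\pm$, and $\pm\sum_{i\in I}\Delta_i/(2|I|)$ at $v_I$, together with the compressor flows $\Delta_i$. Its load differs from the prescribed one only because of the connecting pipes. Each of them carries at most $31/(248EN)$, so the difference has $\ell_1$-norm at most $1/(4N)$.

By Lemma 2, there is a state with the prescribed load and the same $\Delta$ whose flows are within $1/(4N)$ of the ideal ones. Relative to $g_0$, its potentials are within $1/2$ of the ideal ones. Indeed, each $g_i$ and $o_i^\pm$ is reached from $g_0$ by at most $2N$ unit pipes, and $\pi_{v_I}$ is the average of the neighboring potentials.

This state is unique up to a constant shift of the potentials. For two such states, $q-q'$ is a circulation and hence orthogonal to all potential differences. Thus, $(q_a-q'_a)(\Phi_a(q_a)-\Phi_a(q'_a))$ sums to zero over the passive arcs. The passive flows therefore agree, and so do the compressor flows.

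If the formula is true, choose for each $y$ a solution $b$ of (16), and set $\Delta=60b$ and $\pi_{g_0}=0$. The resulting state has margin $1$, so $\psi_1(x)=0$.

Conversely, consider a state with margin $-1$. A running compressor has $\Delta_i\le62$ and a flow above $57$, so $\Delta_i>56$. Set $b_i=1$ exactly if $\Delta_i>0$. Then $b$ extends $y$, and $|\Delta_i-60b_i|\le4$. Since $|\pi_{g_0}|\le2$, the number $30\sum_{i\in I}b_i/|I|$ is within $2+\frac12+2$ of $\pm\pi_{v_I}$. It is therefore within $7.5$ of the interval $[30l_I/|I|,30u_I/|I|]$. As $30/|I|\ge10$, the bits satisfy (16). Hence, a false formula gives $\psi_{-1}(x)=\infty$. □

MILPs can be solved in polynomial time with an NP oracle. Unless the polynomial hierarchy collapses, no polynomial-time algorithm with access to an MILP solver, even a randomized one, solves either problem of Theorem 13. In part (b), the answer is the same for all $\theta\in[-1,1]$, so perturbation does not help.

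A minor-closed class of graphs either has bounded treewidth or contains all planar graphs [18]. Among such classes, bounded treewidth is therefore the exact limit of the polynomial bounds of Theorem 10(c) for a fixed design, under the same complexity assumption.

## 5. Conclusion

For almost all data, optimal robust designs can be computed by finitely many single-level problems even if the controllable elements are nonlinear and lie on cycles. For regular potential functions and randomly perturbed data, the control width governs the size of the adversarial problems, and the dimension of the uncertainty set bounds the number of iterations. For general potential functions, the exceptional data cannot be removed.

Our results are theoretical, and we have not tested the algorithm computationally. The uniform grids in Problem (9) are very fine, so an implementation would need to refine them adaptively. It also remains open how small the exponents in Theorem 10(c) can be made.

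## References

[1] D. Aßmann, F. Liers, and M. Stingl. "Decomposable robust two-stage optimization: an application to gas network operations under uncertainty." In: *Networks* 74.1 (2019), pp. 40–61.

[2] R. Beier and B. Vöcking. "Typical properties of winners and losers in discrete optimization." In: *SIAM Journal on Computing* 35.4 (2006), pp. 855–881.

[3] P. Berman, M. Karpinski, L. L. Larmore, W. Plandowski, and W. Rytter. "On the complexity of pattern matching for highly compressed two-dimensional texts." In: *Journal of Computer and System Sciences* 65.2 (2002), pp. 332–350.

[4] D. Bienstock and G. Muñoz. "LP formulations for polynomial optimization problems." In: *SIAM Journal on Optimization* 28.2 (2018), pp. 1121–1150.

[5] G. Birkhoff and J. B. Diaz. "Non-linear network problems." In: *Quarterly of Applied Mathematics* 13 (1956), pp. 431–443.

[6] J. W. Blankenship and J. E. Falk. "Infinitely constrained optimization problems." In: *Journal of Optimization Theory and Applications* 19.2 (1976), pp. 261–281.

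[7] C. Borraz-Sánchez and D. Haugland. "Minimizing fuel cost in gas transmission networks by dynamic programming and adaptive discretization." In: *Computers & Industrial Engineering* 61.2 (2011), pp. 364–372.

[8] H. Djelassi and A. Mitsos. "Global solution of semi-infinite programs with existence constraints." In: *Journal of Optimization Theory and Applications* 188 (2021), pp. 863–881.

[9] K. Dvijotham, P. Van Hentenryck, M. Chertkov, S. Misra, and M. Vuffray. *Graphical Models for Optimal Power Flow*. 2016. arXiv:1606.06512.

[10] A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

[11] D. Lichtenstein. "Planar formulae and their uses." In: *SIAM Journal on Computing* 11.2 (1982), pp. 329–343.

[12] L. Lozano, D. Bergman, and A. A. Cire. *Constrained Shortest-Path Reformulations for Discrete Bilevel and Robust Optimization*. Preprint, 2022.

[13] R. K. Martin, R. L. Rardin, and B. A. Campbell. "Polyhedral characterization of discrete dynamic programming." In: *Operations Research* 38.1 (1990), pp. 127–138.

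[14] A. Mitsos. "Global optimization of semi-infinite programs via restriction of the right-hand side." In: *Optimization* 60.10–11 (2011), pp. 1291–1308.

[15] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. "Matching is as easy as matrix inversion." In: *Combinatorica* 7.1 (1987), pp. 105–113.

[16] A. Mutapcic and S. Boyd. "Cutting-set methods for robust convex optimization with pessimizing oracles." In: *Optimization Methods and Software* 24.3 (2009), pp. 381–406.

[17] F. Plein, J. Thürauf, M. Labbé, and M. Schmidt. "A bilevel optimization approach to decide the feasibility of bookings in the European gas market." In: *Mathematical Methods of Operations Research* 95.3 (2022), pp. 409–449.

[18] N. Robertson and P. D. Seymour. "Graph minors. V. Excluding a planar graph." In: *Journal of Combinatorial Theory, Series B* 41.1 (1986), pp. 92–114.

[19] K. Rolsing and J. Thürauf. *Robust Network Design for Potential-Based Flows with Controllable Elements*. Preprint, June 2026.

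[20] J. Thürauf, J. Grübel, and M. Schmidt. "Adjustable robust nonlinear network design without controllable elements under load scenario uncertainties." In: *Mathematical Programming* (2025). DOI: 10.1007/s10107-025-02207-2.

[21] M. Vuffray, S. Misra, and M. Chertkov. *Monotonicity of Dissipative Flow Networks Renders Robust Maximum Profit Problem Tractable: General Analysis and Application to Natural Gas Flows*. 2015. arXiv:1504.00910.

[22] M. Wedemeyer, A. Mitsos, and M. Dahmen. *Robust Design of Multi-Energy Systems Accounting for Mixed-Integer Operational Problems*. 2026. arXiv:2604.26613.

## Appendix A.

*Proof of Lemma 2.* The flows $f$ on $G(x)$ with net inflows $d-d'$ form a nonempty affine space, because both loads are balanced for $x$. On this space, we minimize

$$\mathcal E(f):=\sum_{a\text{ passive}}\int_0^{f_a}\big(\Phi_a(q_a+s)-\Phi_a(q_a)\big)\,ds.$$

This function depends only on the passive coordinates and is coercive in them. The projection of the affine space onto these coordinates is closed, so a minimizer exists.

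Decompose a minimizer into path flows and cycle flows that follow its flow directions, and delete the cycles. This moves every $f_a$ toward zero and does not increase $\mathcal E$. We thus obtain a minimizer $f$ with $\|f\|_\infty\le\|d-d'\|_1$.

The gradient of $\mathcal E$ at $f$ is orthogonal to all circulations. Hence, there is $p\in\mathbb R^V$ with $p_u-p_v=\Phi_a(q_a+f_a)-\Phi_a(q_a)$ on passive arcs and $p_u-p_v=0$ on active arcs. We normalize $p$ to vanish at one node of each component. Then $(q+f,\pi+p)$ is a state with load $d$ and unchanged values $\Delta_a$.

If $\|d-d'\|_1\le\rho(\varepsilon)$, then (5) bounds both $|f_a|$ and $|p_u-p_v|$ by $\varepsilon/(2n^2R)$ on every arc. Thus, $\|p\|_\infty\le\varepsilon/(2nR)$, and Lemma 1 gives the claims on margin and cost. □

*Proof of Lemma 3.* Let $b_u$ be the prescribed net inflows. With the potentials on $V'$ fixed, we minimize

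$$\sum_{a=(u,v)\in P}\int_0^{\pi_u-\pi_v}\Phi_a^{-1}(s)\,ds+\sum_{u\in V(P)\setminus V'}b_u\pi_u.$$

The integrals grow superlinearly and every component meets $V'$, so a minimizer exists. Its stationarity conditions say that the flows $q_a=\Phi_a^{-1}(\pi_u-\pi_v)$ have the net inflows $b_u$.

Now let $(q,\pi)$ and $(q',\pi')$ be solutions for the same $b$ and possibly different boundary potentials. Let $Y$ be the set of nodes at which $\pi'-\pi$ is largest, and suppose that $Y\cap V'=\emptyset$. Then some arc joins $Y$ to its complement. By strict monotonicity, every such arc carries strictly more flow out of $Y$ under $q'$ than under $q$. This contradicts the equality of the net inflows on $Y$.

Hence, $\pi'-\pi$ attains its maximum on $V'$, and by symmetry also its minimum. This gives the bound $h$ and, for $h=0$, uniqueness. □
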